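# On the number of jumps in an interior embedding for nonlinear optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior embedding of Gómez Bofill can be solved by pathfollowing with jumps if it is regular in the sense of Jongen, Jonker and Twilt and the feasible set is compact. Under these assumptions, and for polynomial data, we estimate the worst-case number of jumps needed to follow local minimizers over the whole parameter interval. For $n\ge2$ variables, $p\ge 2n$ constraints and degree $d\ge2$, it lies between $(pd/(12n))^n$ and $(33pd/n)^n$. The lower bound holds for every rule for choosing the jumps, even under the Mangasarian–Fromovitz constraint qualification.

For box constraints and even $d$ the worst case is $(d+1)^n$, up to a factor $O(n^3)$. Here a single problem on a thin box gives the lower bound for all admissible shift vectors and all starting points outside a prescribed small fraction of the box. Almost all of these choices give a regular embedding.

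**Keywords:** Parametric optimization, interior embedding, jumps, worst-case complexity

## 1 Introduction

We deal with problems of the form

$$(P)\qquad \min\{f(x)\mid x\in M\},\qquad M=\{x\in\mathbb R^n\mid g_j(x)\ge0,\ j=1,\dots,p\}.$$

A starting point $x^0$ and a shift vector $q$ are called *admissible* if $g_j(x^0)>q_j>0$ for all $j$. For such a pair Gómez Bofill [6] introduced the *interior embedding*

$$P(t)\qquad \min\{F(x,t)\mid x\in M(t)\},\qquad 0\le t\le1,$$

where

$$F(x,t)=tf(x)+(1-t)\|x-x^0\|^2,\qquad M(t)=\{x\mid g_j(x)\ge(1-t)q_j,\ j=1,\dots,p\}.$$

The point $x^0$ solves $P(0)$, and $P(1)$ is $(P)$. A pathfollowing procedure with jumps follows a branch of local minimizers with increasing $t$ and passes to another branch when the first one ends (see [7]).

The embedding satisfies Condition B of [6], which keeps the singularities without a jump out of the way of such a procedure. Hence $t=1$ is reached if $M$ is compact and the embedding is regular in the sense of Jongen, Jonker and Twilt [9]. It is also shown in [6] that regularity is generic.

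These results give no bound on the number of jumps. We ask which bound is possible for polynomial data of degree at most $d$, and give two answers for $n,d\ge2$.

For $p\ge2n$ the worst case among regular embeddings with compact $M$ is $(\Theta(pd/n))^n$ (Theorem 1). This is the order of Warren's bound [14] for the number of all sign patterns of the constraints. Condition B enters the upper bound by excluding jumps at points with $n+1$ active constraints. The lower bound holds even if the procedure may jump at any time to any local minimizer. Our examples satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ) on every $M(t)$, so this classical assumption does not lower the order.

If $M$ is a box and $d$ is even, we find the exact base of the exponential. The worst case lies between $(d+1)^n/9$ and $3n^3(d+1)^n$ (Theorem 2). In particular, a quadratic program on a thin box, with only one stationary point, can require $3^{n-2}$ jumps. No choice of $(x^0,q)$ avoids this unless $x^0$ lies in a small part of the box next to the solution.

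Exponentially long paths have been known since the example of Klee and Minty [10]. For parametric problems, Gärtner, Jaggi and Maria [5] found an exponential regularization path of a support vector machine. Mairal and Yu [11] showed that the Lasso path has $(3^n+1)/2$ segments in the worst case. These problems are convex, and what is counted are the bends of a single path. We count the places at which no path of local minimizers gets through.

Algebraic upper bounds are known for related quantities. Bolte, Hochart and Pauwels [2] bound the number of shifts of polynomial constraints at which MFCQ fails. Balcan, Nguyen and Sharma [1] bound the discontinuities of one-parametric value functions. We are not aware of earlier lower bounds for the number of jumps.

Several tools are borrowed. Multiplying the number of oscillations with each new variable is the principle of [10, 11]. Composing Chebyshev polynomials for this purpose is an idea of Nesterov (see [8]). Geometrically decreasing weights, with box constraints acting as truncations, are used by Fearnley, Goldberg, Hollender and Savani [4], who credit the weights to Krentel. Obtaining regularity from a generic starting point goes back to [3].

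Section 2 collects the facts we need and gives a criterion that forces a jump. Section 3 treats general polynomial data, and Section 4 treats boxes. Section 5 discusses the scope of the results.

## 2 Preliminary notions

Let $x\in M(t)$ have the active index set $J$. It is a *generalized critical point* (g.c. point) if

$$u_0D_xF(x,t)=\sum_{j\in J}u_jDg_j(x)$$

for some $(u_0,u)\neq0$. It is a *Fritz John point* if $(u_0,u)$ can be chosen nonnegative, and a *stationary point* if in addition $u_0=1$. LICQ means that the active gradients are linearly independent. MFCQ means that $Dg_j(x)\xi>0$, $j\in J$, for some vector $\xi$.

Local minimizers are Fritz John points, and under MFCQ Fritz John points are stationary. Normalizing $(u_0,u)$ shows that limits of Fritz John points are Fritz John points, also when the data converge in $C^1$. The same is true of points violating MFCQ.

A zero of a square system is *regular* if the Jacobian is nonsingular there. We use the following case of the multihomogeneous Bézout theorem.

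**Proposition 1** (see [12]) *Consider $a+b$ polynomial equations in $(y,v)\in\mathbb R^a\times\mathbb R^b$. Suppose that the $l$-th equation has degree at most $c_l\alpha$ in $y$ and at most $c_l\beta$ in $v$. Then there are at most $\binom{a+b}{a}\alpha^a\beta^b\prod_lc_l$ regular zeros.*

### 2.1 Singularities of the embedding

For an index set $J$ put

$$H_J(x,u,t)=\begin{pmatrix}D_x^TF(x,t)-\sum_{j\in J}u_jD^Tg_j(x)\\ g_j(x)-(1-t)q_j,\quad j\in J\end{pmatrix},\qquad \Delta_J=\det D_{(x,u)}H_J .$$

The five types of g.c. points are defined in [9] (see also [7]). At points of the first three types LICQ holds, so the multiplier $u$ is unique. With $J$ the active set, their definitions can be written as follows.

**Type 1** All $u_j\ne0$, and $\Delta_J\neq0$. These are the nondegenerate points.

**Type 2** Exactly one multiplier $u_j$ vanishes, $\Delta_J\ne0$, $\Delta_{J\setminus\{j\}}\neq0$, and $(x,u,t)$ is a regular zero of $(H_J,u_j)$.

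**Type 3** All $u_j\neq0$, and $(x,u,t)$ is a regular zero of $(H_J,\Delta_J)$.

By Cramer's rule, the last condition says that $DH_J$ has full rank and that $t$ has a nondegenerate extremum on the curve $H_J=0$.

At the remaining types LICQ fails, and we need only the following properties.

**Type 4** We have $1\le|J|\le n$. There are nonzero numbers $u_j$, the last one fixed at $1$, which together with $(x,t)$ form a regular zero of
$$\sum_{j\in J}u_jDg_j(x)=0,\qquad g_j(x)=(1-t)q_j,\quad j\in J. \tag{1}$$
This is the property $w_{u_0}\ne0$ in Part II of the proof of [6, Theorem 1].

**Type 5** We have $|J|=n+1$. Nearby g.c. points are nondegenerate and have $n$ active constraints. If the point is stationary and MFCQ holds, the curve of stationary points continues to larger $t$. If MFCQ fails, Condition B implies that no nearby g.c. point has a smaller $t$ [6, Theorem 1].

We call the embedding *regular* if every g.c. point with $0\le t\le1$ is of one of the five types. In that case the set of g.c. points is, near each of its points, a finite union of arcs issuing from that point. Away from the point, each arc is a graph over $t$ and consists of nondegenerate points, either all or none of which are local minimizers [9].

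**Proposition 2** ([6, Claim I in the proof of Theorem 3], based on [13]) *Fix $(x^0,q)$ and data of class $C^3$. The embedding can be made regular by adding a quadratic polynomial to $f$ and affine functions to the $g_j$, all with arbitrarily small coefficients.*

### 2.2 Branches and jumps

**Definition 1** *A branch on $[a,b]$, $a<b$, is a continuous map $x:[a,b]\to\mathbb R^n$ such that $x(t)$ is a local minimizer of $P(t)$ for all but finitely many $t$.*

*By $\nu$ we denote the least $N$ for which there are $0=t_0<\dots<t_{N+1}=1$ with a branch on each $[t_i,t_{i+1}]$. If there is no such $N$, then $\nu=\infty$.*

*For a regular embedding, $\mu$ denotes the number of points of Type 2, 3 or 4 with $0\le t\le 1$.*

Every procedure that follows local minimizers over $[0,1]$ makes at least $\nu$ jumps, however it chooses their times and targets. The next proposition restates the success result of [6] with a count.

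**Proposition 3** *Let $M$ be compact and the embedding regular. A procedure that jumps only when its branch cannot be extended reaches $t=1$ after at most $\mu$ jumps. In particular $\nu\le\mu$.*

**Proof:** By compactness and the local structure described above, $\mu$ is finite, and a branch followed on $[a,\bar t)$ converges to a g.c. point $(\bar x,\bar t)$. If this point is of Type 1, the branch can be extended.

If it is of Type 5, then MFCQ holds, because the branch arrives from smaller $t$. The stationary curve then continues. Its points have $n$ independent active constraints with positive multipliers, so they are local minimizers. Thus every jump starts at a point of Type 2, 3 or 4.

A new branch is available at every $\bar t<1$. Indeed, global minimizers of $P(t)$ accumulate at a g.c. point as $t\downarrow\bar t$, and so one of the arcs issuing from it consists of local minimizers with $t>\bar t$. The jump times increase strictly, which proves the bound. $\square$

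For the lower bounds we consider an arbitrary family $Q(t)$, $t\in I=[a,b]$, of inequality constrained problems. Its data are of class $C^2$ and its feasible sets lie in a compact set $K$. Branches are defined as before, and $L$ denotes the Lagrangian.

**Definition 2** *The interval $I$ is blocked if there is a continuous function $w:\mathbb R^n\to\mathbb R$ with the following properties.*

**(B1)** *At one endpoint of $I$ all Fritz John points satisfy $w<0$, and at the other they all satisfy $w>0$.*

**(B2)** *At every Fritz John point with $t\in I$ and $w=0$, LICQ holds, and $\xi^TD_x^2L\,\xi<0$ for some $\xi$ orthogonal to all active gradients.*

**Proposition 4** *A blocked interval carries no branch of $Q$. It also carries no branch of any family whose feasible sets lie in $K$ and whose data, with their $x$-derivatives up to order two, are sufficiently close to those of $Q$ on $K\times I$.*

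**Proof:** Otherwise there are families $Q^l\to Q$ with branches $x^l$ on $I$. All points of a branch are Fritz John points. By (B1) and compactness, $w(x^l(a))$ and $w(x^l(b))$ have opposite signs for large $l$. So there are $t_l$ such that $x^l(t_l)$ is a local minimizer and $w(x^l(t_l))\to0$.

Along a subsequence these points converge to a Fritz John point of some $Q(\bar t)$ with $w=0$. Let $J$ be its active set and $\xi$ the vector from (B2). For large $l$ the active set of $x^l(t_l)$ is contained in $J$, and the gradients indexed by $J$ are independent. Hence the multipliers converge, and the projections $\xi_l$ of $\xi$ onto the orthogonal complement of these gradients tend to $\xi$.

The second order necessary condition gives $\xi_l^TD_x^2L^l\,\xi_l\ge0$. In the limit this contradicts (B2). $\square$

Consequently, $N$ pairwise disjoint blocked intervals imply $\nu\ge N$.

## 3 Main Result

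**Theorem 1** *Let $n\ge2$, $d\ge2$ and $p\ge2n$. Consider problems $(P)$ with $n$ variables, at most $p$ constraints, polynomial data of degree at most $d$, and compact feasible set.*

*a) Every regular interior embedding of such a problem satisfies*
$$\nu\le\mu\le(3n+1)\Big(\frac{4epd}{n}\Big)^n\le\Big(\frac{33pd}{n}\Big)^n .$$

*b) There are such a problem, with $\deg f\le2$, and an admissible pair for which the embedding is regular, MFCQ holds on every $M(t)$, $0\le t\le1$, and*
$$\nu\ge\Big(\Big\lfloor\frac p{2n}\Big\rfloor\Big\lfloor\frac d2\Big\rfloor\Big)^n\ge\Big(\frac{pd}{12n}\Big)^n .$$

**Proof:** We prove a) in Part I and b) in Part II.

**Part I:**

Fix an active set $J$ with $|J|=k\le n$. The components of $H_J$ and of (1) have degree at most $d$ in $x$ and at most $1$ in $(u,t)$. We apply Proposition 1 to these two groups of variables.

- For Type 2 we choose $j\in J$ and put $u_j=0$. This gives at most $k\binom{n+k}{n}d^n\le n(4d)^n$ points.
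- For Type 3 we have $k<n$, because LICQ and $k=n$ imply $\Delta_J\ne0$. The determinant $\Delta_J$ has order $n+k$. This gives at most $(n+k)\binom{n+k+1}{n}d^n\le2n(4d)^n$ points.
- For Type 4, system (1) gives at most $\binom{n+k}{n}d^n\le(4d)^n$ points.

The number of sets $J$ is at most $\sum_{k\le n}\binom pk\le(ep/n)^n$. Together with Proposition 3 and the inequalities $3n+1\le3^n$ and $12e<33$, this proves a).

**Part II:**

Put $m=\lfloor p/(2n)\rfloor$, $r=\lfloor d/2\rfloor$ and $N=mr$. We construct a corridor in which $x_{k+1}$ sweeps $N$ times through its relevant range while $x_k$ does so once. Further constraints move with $t$ and keep $x_1$ close to $t$. They force $N$ jumps during each sweep of $x_n$.

*Step 1: The intervals.*

Choose univariate polynomials $E_1,\dots,E_m$ of degree $r$, each with $r$ simple zeros in $(\frac14,\frac34)$, all $N$ zeros being distinct. After multiplication by a large constant,

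$$\text{the sets }\{y\in\mathbb R\mid |E_i(y)|\le2\},\ i=1,\dots,m,\text{ are pairwise disjoint.} \tag{2}$$

For a zero $\zeta$ we write $E_\zeta$ for the polynomial vanishing at $\zeta$. Choose $h>0$ so small that the intervals $V_\zeta=[\zeta-3h,\zeta+3h]$ are disjoint subsets of $(\frac14,\frac34)$ and

$$|E_\zeta|\le1,\qquad E_\zeta'\neq0,\qquad (E_\zeta^2)''>0\qquad\text{on }V_\zeta. \tag{3}$$

We define families of intervals $\mathcal I_k$ and tolerances $\pi_k\in(0,h]$ for $k=n,\dots,1$. The family $\mathcal I_n$ consists of the intervals $[\zeta-2h,\zeta+2h]$, and $\pi_n=h$.

Given $\mathcal I_{k+1}$ and $\pi_{k+1}$, choose $0<\rho_k\le\pi_{k+1}/4$ with $[0,\rho_k]\subset E_\zeta([\zeta-h,\zeta+h])$ for all $\zeta$. Let $\mathcal I_k$ consist of the preimages of the intervals of $\mathcal I_{k+1}$ under the $N$ monotone maps
$$E_\zeta/\rho_k:[\zeta-h,\zeta+h]\to\mathbb R .$$
Choose $\pi_k$ so that, for all $\zeta$,

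$$|E_\zeta(y)-E_\zeta(y')|\le\rho_k\pi_{k+1}/4\qquad\text{if }y,y'\in V_\zeta,\ |y-y'|\le\pi_k. \tag{4}$$

Then $\mathcal I_1$ consists of $N^n$ pairwise disjoint compact intervals in $(\frac14,\frac34)$. Finally, fix $0<\theta\le\min_k\rho_k\pi_{k+1}/4$.

*Step 2: The constraints.*

For $k=1,\dots,n-1$ and $i=1,\dots,m$ we use the constraint functions

$$\begin{aligned}
a_{k,i}^\pm(x)&=\theta+E_i(x_k)^2\pm\big(\rho_kx_{k+1}-E_i(x_k)\big)&&\text{with shift }\theta/2,\\
b_i(x)&=1-x_1+\varepsilon E_i(x_n)^2&&\text{with shift }1,\\
c(x)&=4-x_1^2-\varepsilon(x_2^2+\dots+x_n^2)&&\text{with shift }1.
\end{aligned}$$

We call the $a^\pm_{k,i}$ the *walls of level $k$* and the $b_i$ the *gates*. There are $2m(n-1)+m+1\le p$ constraints, each of degree at most $d$. For every $\varepsilon>0$, all sets $M(t)$ lie in
$$K_0=\{x\mid |x_1|\le2,\ \text{all }a^\pm_{k,i}(x)\ge0\}.$$
This set is compact and does not depend on $\varepsilon$.

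For each $y\in\mathbb R$ there is a number $z(y)$ with

$$|z(y)-E_i(y)|\le E_i(y)^2,\qquad i=1,\dots,m. \tag{5}$$

Indeed, take $z(y)=E_i(y)$ if $|E_i(y)|\le2$ for some $i$, and $z(y)=0$ otherwise. Then (5) follows from (2), since $2+|E|<E^2$ for $|E|>2$.

By (5), an active wall $a^+_{k,i}$ at a point of $M(t)$ implies $\rho_kx_{k+1}<z(x_k)$. An active wall $a^-_{k,i}$ implies the opposite strict inequality. So all active walls of one level have the same sign.

Let $B$ bound all $|\partial a^\pm_{k,i}/\partial x_k|$ on $K_0$. At $x\in M(t)$ define two vectors $\xi^+$ and $\xi^-$ by $\xi_1^\pm=\pm1$ and
$$|\xi^\pm_{k+1}|=(1+B|\xi^\pm_k|)/\rho_k .$$
In both vectors, component $k+1$ gets the sign of the active walls of level $k$, or any sign if there are none. Every active wall has derivative at least $1$ along both vectors. Their norms do not depend on $x$, $t$ or $\varepsilon$.

We can therefore fix $\varepsilon$ so small that the functions $\varepsilon E_i(x_n)^2$ and $\varepsilon(x_2^2+\dots+x_n^2)$ are less than $\pi_1<\frac14$ on $K_0$, and their derivatives along $\xi^\pm$ have absolute value less than $1$.

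Put $x_1^0=-1$ and $x^0_{k+1}=z(x_k^0)/\rho_k$. At $x^0$ all walls are at least $\theta$, all gates are at least $2$, and $c>2$. So the pair is admissible.

*Step 3: MFCQ and the model problem.*

Suppose that $c$ is active at $x\in M(t)$. Then $x_1^2>2$, while the gates give $x_1<\frac54$. Hence $x_1<-\sqrt2$. In this case no gate is active and $Dc(x)\xi^+>0$, so $\xi^+$ verifies MFCQ. If $c$ is not active, then $\xi^-$ verifies MFCQ, because $Db_i(x)\xi^->0$.

Consider the model problem
$$Q(t)\qquad\min\{-x_1\mid x\in M(t)\}.$$
Its Fritz John points are stationary. Along $\xi^+$ the objective decreases, while every active constraint other than a gate increases. Multiplying the stationarity equation by $\xi^+$, we see that some active gate has a positive multiplier. In particular, every Fritz John point satisfies

$$0\le x_1-t<\pi_1. \tag{6}$$

*Step 4: Every $I_1\in\mathcal I_1$ is blocked for $Q$.*

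The interval $I_1$ determines zeros $\zeta_k$ and intervals $I_k\in\mathcal I_k$ such that $I_k\subset[\zeta_k-2h,\zeta_k+2h]$ and $E_{\zeta_k}/\rho_k$ maps $I_k$ monotonically onto $I_{k+1}$. For $t\in I_1$ put $v_1=t$ and $v_{k+1}=E_{\zeta_k}(v_k)/\rho_k$. We claim that every Fritz John point of $Q(t)$ satisfies

$$|x_k-v_k|<\pi_k,\quad\text{and hence }x_k\in V_{\zeta_k},\qquad k=1,\dots,n. \tag{7}$$

For $k=1$ this is (6). If it holds for $k$, then (4) gives $|E_{\zeta_k}(x_k)/\rho_k-v_{k+1}|\le\pi_{k+1}/4$. In particular $|E_{\zeta_k}(x_k)|\le\rho_k$. The two walls belonging to $E_{\zeta_k}$ now give
$$|x_{k+1}-E_{\zeta_k}(x_k)/\rho_k|\le\rho_k+\theta/\rho_k\le\pi_{k+1}/2 .$$
This proves (7).

By (2), (3) and (7), every other polynomial $E_l$ satisfies $|E_l(x_k)|>2$. Since $|\rho_kx_{k+1}|\le1$, only the walls belonging to $E_{\zeta_k}$ can be active at level $k$. The gate belonging to $E_{\zeta_n}$ is strictly smaller than the other gates, so it is the only active one.

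The last component of the stationarity equation therefore reads

$$u\,\varepsilon\,(E_{\zeta_n}^2)'(x_n)+\rho_{n-1}(u^+-u^-)=0. \tag{8}$$

Here $u>0$ is the multiplier of the gate, and $u^\pm\ge0$ belong to the two relevant walls of level $n-1$. By (3), the first term has the sign of $x_n-\zeta_n$. Put
$$w(x)=\rho_{n-1}x_n-E_{\zeta_{n-1}}(x_{n-1}).$$

At one endpoint of $I_1$ we have $v_n=\zeta_n-2h$, so $x_n<\zeta_n$. Then (8) gives $u^+>0$. The wall with the sign $+$ is thus active, and $w<0$. At the other endpoint $v_n=\zeta_n+2h$, and in the same way $w>0$. This is (B1).

If $w=0$, no wall of level $n-1$ is active, and (8) gives $x_n=\zeta_n$. The gradient of the gate is then $-e_1$. At most one wall of each level $k\le n-2$ is active, and the last nonzero entry of its gradient is in position $k+1$. Hence LICQ holds, and the unit vector $e_n$ is orthogonal to all active gradients. Moreover,
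$$e_n^TD_x^2L\,e_n=-u\,\varepsilon\,(E^2_{\zeta_n})''(\zeta_n)<0 .$$
This is (B2).

*Step 5: Passing to a regular embedding.*

Take $f(x)=-\Lambda x_1$. For $t\ge\frac14$, the objective of $P(t)$ is a positive multiple of
$$-x_1+\frac{1-t}{t\Lambda}\|x-x^0\|^2 .$$
For large $\Lambda$ this is as close to $-x_1$ in $C^2$ on bounded sets as we wish.

Fix such a $\Lambda$ and apply a sufficiently small perturbation from Proposition 2. The degrees remain at most $d$ and the pair remains admissible. The quadratic part of $c$ is negative definite, so all perturbed feasible sets lie in one compact ball $K$, which does not depend on $\Lambda$. MFCQ persists by compactness.

By Proposition 4, none of the $N^n$ intervals of $\mathcal I_1$ carries a branch. Thus $\nu\ge N^n$. Finally, $m\ge p/(4n)$ and $r\ge d/3$. $\square$

**Remark 1** By Proposition 4, the lower bound on $\nu$ holds on a whole Whitney $C^3$ neighbourhood of the data. No genericity assumption can remove it.

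In Part I it is essential that points of Type 5 need not be counted. They have $n+1$ active constraints, and counting them in the same way would cost a further factor of order $p$ for fixed $n$.

## 4 Problems with box constraints

In this section $M$ is a box, described by the $2n$ constraints $x_i-\underline x_i\ge0$ and $\overline x_i-x_i\ge0$. Each $M(t)$ is a box with $x^0$ in its interior. Hence LICQ holds everywhere, and Types 4 and 5 do not occur.

The example of Section 3 was adapted to one pair $(x^0,q)$. We now fix the problem first and leave the choice of the pair to the user.

**Theorem 2** *Let $n\ge2$ and $d\ge2$.*

*a) If $M$ is a box and $f$ is a polynomial of degree at most $d$, every regular interior embedding satisfies $\nu\le\mu\le3n^3(d+1)^n$.*

*b) Let $d$ be even and $\gamma\in(0,1)$ rational. There are $\delta>0$ and a polynomial $f$ of degree $d$ with the following properties on $M=[0,1]\times[-\delta,\delta]^{n-1}$.*

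1. *The only stationary point of $(P)$ is $x^*=(1,\delta,\dots,\delta)$.*
2. *Every admissible pair with $x_1^0\le1-\gamma$ gives $\nu\ge(d+1)^n/9$.*
3. *Almost every admissible pair gives a regular embedding.*

*For fixed $d$ and $\gamma$, the number $\delta$ and the coefficients of $f$ are rationals with $O(n^2)$ bits.*

**Proof:** The theorem follows from Proposition 3 and three claims.

**Claim I:** Under the assumptions of a), $\mu\le3n^3(d+1)^n$.

**Claim II:** Let $M$ be a box and $f$ a polynomial. For almost every admissible pair, all g.c. points with $0\le t<1$ are of Type 1, 2 or 3.

**Claim III:** There are data of the stated size with properties 1 and 2 such that all g.c. points of $(P)$ are nondegenerate.

For an active set $J$, let $x_A$ be the vector of free coordinates. Expanding the determinant gives

$$\Delta_J=\pm\det\big(tD^2_{x_A}f(x)+2(1-t)\,\mathrm{Id}\big). \tag{9}$$

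**Proof of Claim I:**

There are $\binom nk2^{n-k}$ active sets with $k$ free coordinates. For each of them, the other coordinates are affine functions of $t$, and the multipliers are the corresponding derivatives $\pm\partial F/\partial x_i$. Eliminating these variables preserves regular zeros. Afterwards each $\partial F/\partial x_i$ has degree at most $d-1$ in $x_A$ and at most $d$ in $t$.

Let $k<n$. Proposition 1 gives at most $(n-k)(k+1)d(d-1)^k$ points of Type 2. Using (9), it gives at most $k(k+1)d(d-1)^k$ points of Type 3. The sum is at most $n^2d(d-1)^k$.

For $k=n$ the degree in $t$ is at most $1$, and we get at most $n(n+1)(d-1)^n$ points, all of Type 3. Therefore

$$\mu\le n^2d\big[(d+1)^n-(d-1)^n\big]+n(n+1)(d-1)^n .$$

The bracket is at most $2n(d+1)^{n-1}$, and $n(n+1)\le n^3$. The claim follows.

**Proof of Claim II:**

At $t=0$ we have $\Delta_J\ne0$, and the multipliers $\pm2(x_i-x_i^0)$ do not vanish. So all g.c. points of $P(0)$ are of Type 1.

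Fix a possible active set $J$ and put $\Omega=\mathbb R^n\times\mathbb R^{|J|}\times(0,1)$. On $\Omega$ we can write
$$H_J=(1-t)\,\mathrm{diag}(2\,\mathrm{Id},\mathrm{Id})\,\big(\Psi(x,u,t)-(x^0,q_J)\big),$$
where $\Psi:\Omega\to\mathbb R^{n+|J|}$ is smooth and does not depend on $(x^0,q)$. By Sard's theorem, almost every $(x^0,q_J)$ is a regular value of $\Psi$ and of its restrictions to the smooth hypersurfaces
$$\{u_j=0\},\ j\in J,\qquad\text{and}\qquad S=\{\Delta_J=0,\ \partial_t\Delta_J\ne0\}.$$

By (9), $\Delta_J$ and $\Delta_{J\setminus\{j\}}$ are nonzero polynomials in $(x,t)$, independent of $u$ and of $(x^0,q)$. So the semialgebraic sets
$$\{u_i=u_j=0\}\ (i\ne j),\qquad\{u_j=\Delta_J=0\},\qquad\{u_j=\Delta_{J\setminus\{j\}}=0\}$$
have dimension at most $n+|J|-1$. Almost every $(x^0,q_J)$ lies outside their images under $\Psi$. By Fubini's theorem, almost every pair $(x^0,q)$ has all these properties for all $J$.

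Take such an admissible pair and a g.c. point with $0<t<1$. If a multiplier vanishes, the point is of Type 2. If none vanishes and $\Delta_J\ne0$, it is of Type 1.

In the remaining case $DH_J$ has full rank, so the matrix in (9) has exactly one zero eigenvalue. Its eigenvalues are $t\lambda_i+2(1-t)$, where the $\lambda_i$ are those of $D^2_{x_A}f(x)$. For fixed $x$, the vanishing one has the $t$-derivative $\lambda_i-2=-2/t\neq0$. Hence the point lies in $S$. Since $(x^0,q_J)$ is a regular value of $\Psi|_S$, the point is a regular zero of $(H_J,\Delta_J)$. So it is of Type 3.

**Proof of Claim III:**

*Step 1: A map with $d+1$ laps.*

Let $T$ be the Chebyshev polynomial of odd degree $d-1$, and let $\chi$ be the projection of $\mathbb R$ onto $[-1,1]$. Put
$$R(y)=-2T(y)-4y,\qquad G(v)=4v+R(\chi(v)).$$
Then $|R|\le6$ on $[-1,1]$, and

$$G(v)=\begin{cases}4v+6,&v\le-1,\\-2T(v),&|v|\le1,\\4v-6,&v\ge1.\end{cases}$$

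A *lap* of a function is an interval that it maps homeomorphically onto $[-2,2]$. The function $G$ is Lipschitz, and $[-2,2]$ splits into $d+1$ laps of $G$. Of these, $d-1$ come from $T$ and two from the truncation.

*Step 2: A switch.*

Put $\ell=\max\{1,d/2-1\}$ and fix rationals $-1<\eta_1<\dots<\eta_\ell<1$. For $d=2$ let $V=0$. For $d\ge4$ let $V(y)$ be a positive rational multiple of $\int_0^y\prod_j(\tau-\eta_j)^2\,d\tau$ with $|V|\le1$ on $[-1,1]$.

Choose a rational $\kappa\in(0,\frac12)$ so that the intervals
$$Y_j=[V(\eta_j)-2\kappa,\ V(\eta_j)+2\kappa]\subset(-2,2)$$
are pairwise disjoint. Define $W$ by $W(0)=0$ and $W'(y)=V(y)-\kappa y$. Then $\deg W\le d$ and $W''(\eta_j)=-\kappa$. On $[-1,1]$ we have $|W'|<2$ and, since $V$ is nondecreasing,

$$W'(y)\ge\min Y_j+\kappa\ \text{ for }y\ge\eta_j,\qquad W'(y)\le\max Y_j-\kappa\ \text{ for }y\le\eta_j. \tag{10}$$

*Step 3: The problem.*

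Let $\varepsilon>0$ be small and $\delta=\varepsilon^n$. We use the coordinates $s=x_1\in[0,1]$ and $z_k=x_k/\delta\in[-1,1]$, $k=2,\dots,n$. Define polynomials of degree $d-1$ by
$$v_2=2T\Big(3-\frac{8(1-s)}{\gamma}\Big),\qquad v_{k+1}=4v_k+R(z_k),\quad k=2,\dots,n-1.$$
With $W_k(y)=y^2/2$ for $k<n$ and $W_n=W$, put

$$f=\varepsilon\varphi,\qquad\varphi=-s+\sum_{k=2}^n\varepsilon^k\big(W_k(z_k)-z_kv_k\big).$$

Below, $O(\varepsilon)$ denotes a quantity of absolute value at most $C^n\varepsilon$, where $C$ depends only on $d$ and $\gamma$. We only need such quantities to be smaller than certain positive constants depending on $d$ and $\gamma$. So we can take $\varepsilon=C_0^{-n}$ with a large integer $C_0=C_0(d,\gamma)$. This gives the stated size of the data.

The $v_k$ and their first derivatives with respect to $(s,z)$ are bounded by $C^n$ on the box. Also, $v_k$ depends only on $s,z_2,\dots,z_{k-1}$. Hence

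$$\partial_s\varphi=-1+O(\varepsilon),\qquad\varepsilon^{-k}\partial_{z_k}\varphi=W_k'(z_k)-v_k+O(\varepsilon). \tag{11}$$

By the first relation, g.c. points of $(P)$ have $s\in\{0,1\}$. For $s=1$ we have $v_2=2T(3)\ge6$, and by induction $v_k\ge6$ for all $k$. For $s=0$ we get $v_k\le-6$ in the same way.

So no partial derivative of $\varphi$ vanishes on these two facets. The g.c. points of $(P)$ are therefore the vertices, and they are nondegenerate. A stationary point must have $s=1$, where all partial derivatives are negative. Hence it is $x^*$.

*Step 4: The stationary points of $P(t)$.*

Let $(x^0,q)$ be admissible with $s^0=x_1^0\le1-\gamma$. For $\sigma\in\Gamma=[1-\gamma/2,\,1-\gamma/4]$ define $t=t(\sigma)\in(0,1)$ by
$$\lambda:=\frac{1-t}{\varepsilon t}=\frac1{2(\sigma-s^0)}.$$
The function $t(\sigma)$ is continuous and strictly increasing. We have $\frac12\le\lambda\le1/\gamma$, and so $1-t=O(\varepsilon)$.

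By admissibility, each $q_j$ is smaller than the corresponding edge of $M$. In the coordinates $(s,z)$, the bounds of $M(t)$ thus differ from those of $M$ by $O(\varepsilon)$, whatever $q$ is. The objective of $P(t)$ is a positive multiple of
$$\Phi=\varphi+\lambda(s-s^0)^2+\lambda\delta^2\|z-z^0\|^2 .$$
From (11) we obtain

$$\partial_s\Phi=2\lambda\big(s-\sigma+O(\varepsilon)\big),\qquad\varepsilon^{-k}\partial_{z_k}\Phi=W_k'(z_k)-v_k+O(\varepsilon). \tag{12}$$

Consider a stationary point of $P(t)$. If the derivative with respect to a coordinate $y$ is a positive multiple of $y-v$, then $y$ is the projection of $v$ onto the interval allowed for $y$. So (12) gives
$$s=\sigma+O(\varepsilon),\qquad z_k=\chi(v_k)+O(\varepsilon)\quad(2\le k<n).$$
Therefore $v_{k+1}=G(v_k)+O(\varepsilon)$. The Lipschitz constant of $G$ depends only on $d$, and so

$$v_n=U(\sigma)+O(\varepsilon),\qquad\text{where }U(\sigma)=G^{n-2}(v_2(\sigma)). \tag{13}$$

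Here $G^{n-2}$ denotes the $(n-2)$-fold composition.

*Step 5: The blocked intervals.*

The interval $\Gamma$ splits into $d-1$ laps of $v_2$, and hence into $(d-1)(d+1)^{n-2}$ laps of $U$. The interior of each lap contains a preimage of each $Y_j$. Mapping these preimages by $t(\cdot)$ gives
$$\ell\,(d-1)(d+1)^{n-2}\ge(d+1)^n/9$$
pairwise disjoint intervals. Equality holds for $d=2$. For $d\ge4$ the inequality follows from $(d-2)(d-1)/(2(d+1)^2)\ge3/25$.

We show that an interval belonging to $Y_j$ is blocked, with $w=z_n-\eta_j$. Fritz John points are stationary because LICQ holds. For small $\varepsilon$, the number $\eta_j$ lies strictly between the bounds for $z_n$ in $M(t)$.

At one endpoint, $U(\sigma)=\min Y_j$. If a stationary point had $z_n\ge\eta_j$, then (10), (12) and (13) would give
$$\varepsilon^{-n}\partial_{z_n}\Phi\ge\kappa+O(\varepsilon)>0 .$$
This is impossible, because $z_n$ is not at its lower bound. So $w<0$. At the other endpoint, $U(\sigma)=\max Y_j$, and the same argument gives $w>0$. This is (B1).

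If $w=0$, no bound on $z_n$ is active, and
$$\varepsilon^{-n}\partial^2_{z_n}\Phi=W''(\eta_j)+2\lambda\varepsilon^{n}=-\kappa+O(\varepsilon)<0 .$$
The constraints are affine, so (B2) holds with $\xi=e_n$. Proposition 4 now gives property 2. This proves Claim III and the theorem. $\square$

**Remark 2** Some restriction on $x^0$ is necessary in property 2. Choose $t_1>0$ such that $F(\cdot,t)$ is strictly convex on $M$ for $t\le t_1$. This number does not depend on $x^0$, and the unique minimizers form a branch on $[0,t_1]$.

The upper vertex of $M(t)$ lies between $x^0$ and $x^*$ in each coordinate. If $x^0$ is close enough to $x^*$, all partial derivatives of $F(\cdot,t)$ at this vertex are negative for $t\ge t_1$. The vertex then continues the branch up to $t=1$, and $\nu=0$.

## 5 Concluding remarks

For regular embeddings with compact feasible set, the results of [6] guarantee that finitely many jumps suffice. For polynomial data with $n,d\ge2$ and $p\ge2n$, this can be sharpened to $(Cpd/n)^n$ jumps, and only the constant $C$ can be improved. For boxes and even degree the exact exponential base is $d+1$. A quadratic objective can thus force a number of jumps equal to one ninth of the number of faces of the box.

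The lower bounds concern procedures that follow local minimizers over the whole parameter interval. They do not apply to methods that skip parts of it, and they do not say that $(P)$ is hard. The problem of Theorem 2 b) is easy to solve directly, and its jumps are created by the embedding. Both constructions are badly scaled, and we have bounded the size of the coefficients only in the second.

Three questions remain open. For boxes and odd $d\ge3$, our results only place the base between $d$ and $d+1$. We do not know whether the base $d+1$ is attained on a cube with equal edges. Finally, we have not determined the worst case for $p<2n$.
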